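\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,amsmath,amssymb,amsthm,float,algorithm,algpseudocode,mdframed}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cL}{\mathcal L}
\newcommand{\cX}{\mathcal X}
\newcommand{\cD}{\mathcal D}
\newcommand{\N}{\mathbb N}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\val}{val}

\title{The Exact Value of Expert Feedback for Hallucination Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which kinds of expert feedback make hallucination detection possible? Karbasi, Montasser, Sous and Velegkas showed that detection in the limit from positive examples is as hard as language identification, and that exact true/false labels make it possible on every countable collection. Annotators, however, often supply comparisons, rankings, grades or noisy flags. We determine the value of every feedback format in which an expert inspects a fixed number of sentences and draws one of finitely many answers from an unknown distribution, constrained only by the truth values of those sentences.

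First, each format $F$ is summarized by a single number $c(F)\in\{1,2,\dots,\infty\}$. Each question $R$ about which of several models hallucinate has a number $c(R)$ of the same kind. On a countable collection with list identification number $d$, the question can be answered in the limit if and only if $\min\{d,c(F)\}\le c(R)$. When this fails, we find the optimal success probability exactly. For detection, every format is therefore either as good as exact labels or useless.

Second, rankings are useless for all of these tasks, and so is exact access to a reward function that separates true from false sentences by a positive but unknown margin. On the other hand, positive examples always suffice to rank \emph{models}, with all non-hallucinating ones first. These facts about rankings have a common cause: a type of judgment is useless as feedback on sentences exactly when it can always be made about models with no feedback.
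\end{abstract}

\section{Introduction}

Karbasi, Montasser, Sous and Velegkas \cite{KMSV25} model hallucination detection as follows. A detector reads an enumeration of an unknown language $K$ of true sentences, queries the output set $G$ of a model, and must eventually decide whether $G\subseteq K$. This is possible only when $K$ can be identified in the limit, a very restrictive condition \cite{Gol67,Ang80}. The obstacle disappears if an expert labels every sentence as true or false. They interpret this as support for reinforcement learning from human feedback (RLHF), and they leave noisy labels and other forms of feedback open.

The feedback collected in RLHF, though, typically consists of comparisons \cite{CLB17,OWJ22}. A comparison says that one sentence is at least as good as another. It need not say that either one is false. There is a matching gap on the output side, since one often wants to know which of several models to use and needs no verdict on each of them. We consider the two sides together:
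\begin{center}
\emph{Which judgments about sentences can be converted into which judgments about models?}
\end{center}

We let a feedback format be an arbitrary rule that restricts the distribution of the expert's answer, given the truth values of the sentences shown. We let a task be an arbitrary rule that specifies the acceptable outputs, given which models hallucinate. There are uncountably many formats, and one might expect different ones to suit different tasks and collections. This does not happen.

\begin{mdframed}
\textbf{Informal Result I.} Feedback formats are totally ordered in strength by one number. That number and the list identification number of the collection determine the optimal success probability of every task, and only the smaller of the two matters.
\end{mdframed}

Thus two weak formats never combine into a stronger one, and neither do a weak format and weak prior knowledge of the language. The number can be read off from the format, and comparisons turn out to be at the bottom of the order.

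\begin{mdframed}
\textbf{Informal Result II.} An expert who always ranks true sentences above false ones adds nothing to positive examples, and neither does a perfect reward function with an unknown margin. Yet positive examples alone always suffice to rank non-hallucinating models above hallucinating ones.
\end{mdframed}

In this framework, then, the benefit of labels does not extend to preferences as such. We also identify two additions that restore it: ties broken by a fair coin, or Bradley--Terry comparisons with a known reward margin.

\subsection{Related Work}

\subsubsection{Detection, identification and feedback in the limit}
The closest works are \cite{KMSV25} and the characterization of list identification by Charikar, Pabbaraju and Tewari \cite{CPT25}. The two theorems of \cite{KMSV25} correspond to the cases of Theorem~\ref{thm:main}(i) in which the task is detection and the feedback is absent or consists of exact labels. The characterization in \cite{CPT25} corresponds to Theorem~\ref{thm:main}(ii) with no feedback and success probability one. Our depth $d(\cL)$ is a rewriting of their $k$-Angluin condition, and we use their decomposition into identifiable layers. They also treat probabilistic list identifiers, following Pitt \cite{Pit89}, who discovered the trade-off between success probability and team size.

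Many particular kinds of extra information have been studied. They include partial negative data \cite{BCJ95}, counterexamples to conjectures \cite{JK04}, membership feedback for generation \cite{CP25}, and unordered pairs of sentences with opposite labels \cite{LHJG26}. Questions with mutually exclusive answers have a general topological theory \cite{Kel96,BGS15}. We are not aware of an earlier classification of noisy feedback formats in this setting, or of tasks involving several models.

\subsubsection{Sources of the techniques}
Partial information about a tuple of membership bits is a classical subject in computability and complexity. Examples are Jockusch's semirecursive sets \cite{Joc68}, Kummer's cardinality theorem \cite{Kum92}, and the classes surveyed in \cite{NT03}. The link between comparisons and chains of bit vectors comes from that literature, and our ranking of models is an instance of the standard stage-comparison argument. The nested languages in Lemma~\ref{lem:suspects}(b) adapt the critical languages of Kleinberg and Mullainathan \cite{KM24}.

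The iterated closures that define $c(F)$ are modeled on Hausdorff's difference hierarchy \cite[\S22.E]{Kec95}. Topological criteria for statistical testing appear in \cite{DP94,GK17}. Our lower bound starts from the locking argument of Blum and Blum \cite{BB75} in its Baire category form, and descends through sublanguages as in \cite{CPT25}. The main new ingredients are an elimination procedure that works for arbitrary sets of answer distributions (Lemma~\ref{lem:elim}) and a locking lemma for events that survives passage to limits of experts (Lemma~\ref{lem:lock}).

\section{Model and Formal Results}

\subsection{Model}

Let $\N=\{1,2,\dots\}$ and let the domain be $\cX=\{0\}\cup\N$. A collection $\cL=\{L_1,L_2,\dots\}$ is a nonempty countable family of nonempty subsets of $\N$. Thus we assume that one sentence, $\bot=0$, is known to be false; it can be thought of as a contradiction. An enumeration of $K$ is a sequence $E=(w_1,w_2,\dots)$ with range $K$, and $E_t=\{w_1,\dots,w_t\}$. We write $\cX_t=\{0,\dots,t\}$. For $q\in\cX^m$, the vector $K(q)\in\{0,1\}^m$ records which entries of $q$ lie in $K$. For a finite set $A$, the simplex of distributions on $A$ is $\Delta(A)$, and $\cl$ denotes closure.

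A \emph{chain} of length $k\ge1$ is a sequence $u_1>\dots>u_k$ of distinct binary vectors that decreases coordinatewise.

\begin{definition}[Feedback Format]
A format $F$ consists of an arity $m\ge 1$, a finite answer set $A$, and a nonempty set $F_u\subseteq\Delta(A)$ for each $u\in\{0,1\}^m$. An \emph{$F$-expert} for $K$ is a map $e:\cX^m\to\Delta(A)$ with $e(q)\in F_{K(q)}$ for all $q$. Each time the query $q$ is asked, the answer is an independent sample from $e(q)$.
\end{definition}

The sets $F_u$ need not be closed, convex or measurable, and a query may contain repeated sentences. The absence of feedback is the format with $|A|=1$.

\begin{definition}[Task]
A task $R$ on $n$ models consists of a finite output set $O$ and a nonempty set $R_v\subseteq O$ for each $v\in\{0,1\}^n$. The \emph{verdict vector} of $G_1,\dots,G_n\subseteq\cX$ is given by $v_i=1$ if $G_i\subseteq K$, and $v_i=0$ if $G_i$ \emph{hallucinates}, that is, $G_i\not\subseteq K$.
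\end{definition}

An \emph{instance} consists of a target $K\in\cL$, an enumeration of $K$, models $G_1,\dots,G_n$, and an $F$-expert for $K$, all fixed in advance. The learner knows $\cL$, $F$ and $R$. It may be randomized and is under no computational restriction. In round $t$ it receives $w_t$, asks finitely many queries to the expert and finitely many membership queries to the models, and gives an output. It \emph{succeeds} if all but finitely many outputs lie in $R_v$. It \emph{achieves probability $p$} if it succeeds with probability at least $p$ on every instance, and it \emph{solves} the task if it achieves probability one.

Detection is the task with $n=1$, $R_0=\{0\}$ and $R_1=\{1\}$. We also consider \emph{$k$-list identification}. There are then no models, each output is a list of at most $k$ indices, and success means that all but finitely many lists contain an index of $K$.

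\paragraph{Three numbers.} We attach a number to each of the collection, the task and the format.

\begin{definition}[Depth, after \cite{CPT25}]
Let $\cD_1=\cL$. Let $\cD_{j+1}$ consist of those $K\in\cL$ such that, for every finite $T\subseteq K$, some $L\in\cD_j$ satisfies $T\subseteq L\subsetneq K$. The depth of $\cL$ is $d(\cL)=\sup\{j:\cD_j\ne\emptyset\}$.
\end{definition}

By induction, $\cD_1\supseteq\cD_2\supseteq\cdots$. Depth one is Angluin's condition. The collection $\{\N\setminus Z:|Z|<k\}$ has depth $k$, and the cofinite subsets of $\N$ have infinite depth.

\begin{definition}[Confusion Number]
For a task $R$, let $c(R)$ be the supremum of all $k$ such that $\bigcap_jR_{v_j}\neq\emptyset$ for every chain $(v_j)$ of length at most $k$. For a format $F$, put
\[
S(u_1)=F_{u_1},\qquad S(u_1,\dots,u_j)=F_{u_j}\cap\cl S(u_1,\dots,u_{j-1}).
\]
Let $c(F)$ be the supremum of all $k$ such that $S(\gamma)\ne\emptyset$ for every chain $\gamma$ of length at most $k$.
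\end{definition}

Both numbers lie in $\N\cup\{\infty\}$. A smaller number will mean stronger feedback or a harder task. Every task $R$ can also be posed to an expert, as the format $F^R$ in which $F^R_u$ is the set of all distributions supported on $R_u$. These sets are closed, so $c(F^R)=c(R)$.

\begin{example}[Rankings]\label{ex:rank}
Let $R_v$ be the set of orderings of the coordinates that put all ones of $v$ before all zeros. Given a chain, order the coordinates by decreasing number of chain members in which they equal one. This ordering is acceptable for every member. Hence $c(R)=c(F^R)=\infty$. Arity two gives pairwise preferences with arbitrary tie-breaking.
\end{example}

\begin{example}[Grades]\label{ex:grade}
Let $s\ge2$ and $n\ge s-1$. A vector of grades $g\in\{1,\dots,s\}^n$ is acceptable for $v$ if there is a pass mark $\theta\in\{1,\dots,s-1\}$ such that $v_a=1$ exactly when $g_a>\theta$. The pass mark is not reported, and an expert may vary it between queries. For a chain of length at most $s-1$, the sum of its members plus the all-ones vector is acceptable for each member. No grade vector is acceptable for $s$ distinct vectors. Hence $c(R)=c(F^R)=s-1$.
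\end{example}

\begin{example}[Noisy answers]\label{ex:noise}
With two answers, identify a distribution with the probability of the first. Let $m=1$ and let that answer be ``false.'' Then $c(F)=1$ if $F_0\cap\cl F_1=\emptyset$, and $c(F)=\infty$ otherwise. So $F_1=[0,\frac12]$, $F_0=(\frac12,1]$ gives $c(F)=1$, whereas $F_1=[0,\frac12)$, $F_0=[\frac12,1]$ gives $c(F)=\infty$. This shows why the closure in the definition is one-sided.

For $m=2$, suppose that a true sentence beats a false one with some probability above $\frac12$, and that ties are broken by a fair coin. Then $F_{11}=\{\frac12\}$ and $F_{10}=(\frac12,1]$, so $c(F)=1$.
\end{example}

\paragraph{A finite game.} Success probabilities will be described by the following game. A chain of length at most $h$ is revealed one vector at a time. The player must mark or skip each vector on arrival, and the marked vectors must share an acceptable output.

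\begin{definition}[Value]
Let $\Gamma_h$ be the finite set of chains in $\{0,1\}^n$ of length at most $h\in\N\cup\{\infty\}$. A \emph{policy} is a set $\pi\subseteq\Gamma_h$ such that, for every $(v_1,\dots,v_k)\in\Gamma_h$, some $o\in O$ lies in $R_{v_j}$ for all $j$ with $(v_1,\dots,v_j)\in\pi$. Define
\[
\val(R,h)=\max_{\mu}\ \min_{\gamma\in\Gamma_h}\ \Pr_{\pi\sim\mu}[\gamma\in\pi],
\]
where $\mu$ ranges over distributions on policies.
\end{definition}

This is the value of a finite linear program. It equals one exactly when $\Gamma_h$ is itself a policy, that is, when $h\le c(R)$.

\paragraph{Connections to feedback in practice.} An annotator who compares two true sentences will choose by style, length or taste. The model expresses this by leaving $e(q)$ unknown within $F_{K(q)}$. A format imposes no consistency between different queries, whereas RLHF usually postulates a single reward function behind all answers \cite{BT52,CLB17}. Theorem~\ref{thm:reward} treats that case separately. All our statements concern worst-case success in the limit, and ``useless'' is meant in this sense only.

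\subsection{Formal Results}

Our main result shows that the collection and the feedback matter only through one number.

\begin{theorem}\label{thm:main}
Let $\cL$ be a countable collection, let $F$ be a format, and put $h=\min\{d(\cL),c(F)\}$.
\begin{enumerate}
\item[(i)] The largest achievable probability for a task $R$ is $\val(R,h)$. In particular, $R$ can be solved if and only if $\min\{d(\cL),c(F)\}\le c(R)$.
\item[(ii)] The largest achievable probability for $k$-list identification is $\min\{1,k/h\}$, where $k/\infty=0$.
\end{enumerate}
If the learner has one expert for each of finitely many formats, the same holds with $c(F)$ replaced by the smallest of their confusion numbers.
\end{theorem}

For detection this gives a dichotomy.

\begin{corollary}\label{cor:detect}
If $F_{u'}\cap\cl F_u=\emptyset$ for some $u>u'$, then detection can be solved with feedback $F$ on every countable collection. Otherwise, on every collection that violates Angluin's condition, no detector with feedback $F$ achieves probability above $\frac12$.
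\end{corollary}

Say that $F$ is \emph{at least as strong} as $F'$ if, on every collection, every task solvable with $F'$ is solvable with $F$. Call $F$ \emph{useless} if the absence of feedback is at least as strong as $F$.

\begin{corollary}\label{cor:order}
A format $F$ is at least as strong as $F'$ if and only if $c(F)\le c(F')$. For a task $R$, the format $F^R$ is useless if and only if $R$ can be solved without feedback on every countable collection.
\end{corollary}

Thus ranking feedback is useless, and models can always be ranked. By Example~\ref{ex:grade}, the order has infinitely many levels. Without feedback, grading $n\ge s-1$ models on an $s$-point scale is possible exactly when $(s-1)$-list identification is. The next corollary evaluates the game for a basic family of tasks.

\begin{corollary}\label{cor:errors}
With $h$ as in Theorem~\ref{thm:main}, the largest achievable probability of giving verdicts on $n$ models with at most $b$ errors is
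\[
\frac{1}{\min\{h,\ \lceil (n+1)/(2b+1)\rceil\}}.
\]
\end{corollary}

So positive examples always suffice to get $\lfloor n/2\rfloor$ verdicts right, and guaranteeing one more is as hard as identification.

Finally, we turn to consistent preferences. A \emph{reward} for $K$ is a function $r:\cX\to[0,1]$ whose \emph{margin} $\inf_{x\in K}r(x)-\sup_{x\notin K}r(x)$ is positive. In a Bradley--Terry comparison, $x$ beats $y$ with probability $\sigma(r(x)-r(y))$, where $\sigma$ is the logistic function.

\begin{theorem}\label{thm:reward}
Replace the expert by a reward for $K$, chosen as part of the instance.
\begin{enumerate}
\item[(i)] Even if the learner can query the exact values $r(x)$, the largest achievable probability for every task, and for $k$-list identification, is the same as without feedback.
\item[(ii)] If the margin is at least a known $\eta>0$, then Bradley--Terry comparisons suffice to solve every task, and to identify $K$, on every countable collection.
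\end{enumerate}
\end{theorem}

Part (i) covers every kind of feedback that the learner could simulate from $r$, including Bradley--Terry comparisons and rankings by reward.

\section{Overview of the Approach}

We prove the two directions of Theorem~\ref{thm:main} in turn, explaining each step before its proof. The remaining results reuse the same steps.

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Achieving the stated probabilities.}
An expert judges sentences, but a model is an infinite set. The first step uses the positive examples to reduce each model to a single sentence. After sorting these sentences, only one integer remains unknown.

\begin{definition}[Suspects]\label{def:suspects}
A \emph{suspect sequence} gives, in each round $t$, sentences $y^t_1,\dots,y^t_{n_t}\notin E_t$, not necessarily distinct. It has \emph{cut} $z\ge0$ if, for all large $t$, we have $n_t\ge z$, the sentences $y^t_1,\dots,y^t_z$ do not depend on $t$ and lie outside $K$, and $y^t_j\in K$ for all $j>z$.
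\end{definition}

We use repeatedly that $\min(K\setminus E_t)\to\infty$, with the convention $\min\emptyset=\infty$.

\begin{lemma}\label{lem:suspects}
Without feedback, a deterministic learner can produce each of the following.
\begin{enumerate}
\item[(a)] A suspect sequence with a cut $z$, and chains $v^t(0)>\dots>v^t(n_t)$, such that $v^t(0),\dots,v^t(z)$ are eventually constant and $v^t(z)$ is eventually the verdict vector.
\item[(b)] A suspect sequence with a cut $z$, and indices $i^t_0,\dots,i^t_{n_t}$, such that $i^t_z$ is eventually the least index of $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The suspect of $G_i$ is the least element of $(G_i\cap\cX_t)\setminus E_t$, if there is one. Sort the models that have suspects by increasing suspect, breaking ties by index, and let $y^t$ be the sorted suspects. Let $v^t(j)$ have zeros exactly at the first $j$ of these models. If $G_i$ hallucinates, its suspect is eventually $\min(G_i\setminus K)$. Otherwise its suspect, whenever it exists, lies in $K\setminus E_t$, so it eventually exceeds the suspects of all hallucinating models. The claim follows, with $z$ the number of hallucinating models.

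(b) Scan the indices $i\le t$ with $E_t\subseteq L_i$ in increasing order. Keep the first one. Keep a later index $i$ if $L_i\cap\cX_t\subsetneq L_{i'}\cap\cX_t$, where $i'$ is the last index kept. Let $i_0,\dots,i_{n_t}$ be the kept indices (if there are none, let $n_t=0$ and $i_0=1$). Put $y^t_j=\min(L_{i_{j-1}}\setminus L_{i_j})$, which lies in $\cX_t\setminus E_t$.

Let $i^*$ be the least index of $K$. For large $t$, the scanned indices $i\le i^*$ are exactly those with $L_i\supseteq K$, and inclusions among these languages agree with inclusions on $\cX_t$. So the kept indices below $i^*$ are eventually constant, and they name proper supersets of $K$. Hence $i^*$ is kept, at a constant position $z$. For $j\le z$, the sentence $y^t_j$ is constant and lies outside $L_{i_j}\supseteq K$. For $j>z$, we have $y^t_j\in L_{i_{j-1}}\cap\cX_t\subseteq K$.
\end{proof}

The second step uses the expert to narrow down the cut.

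\begin{lemma}\label{lem:elim}
Suppose that $c=c(F)$ is finite. Given a suspect sequence with cut $z$ and an $F$-expert, the learner can produce sets $\Lambda_t\subseteq\{0,\dots,n_t\}$ of size at most $c$ such that, almost surely, $z\in\Lambda_t$ for all large $t$.
\end{lemma}

Fix a chain $u_0>\dots>u_c$ with $S(u_0,\dots,u_c)=\emptyset$. Put $C_0=\Delta(A)$ and $C_{i+1}=\cl(F_{u_i}\cap C_i)$ for $0\le i\le c$. These closed sets decrease. Since $C_{i+1}=\cl S(u_0,\dots,u_i)$, we have $C_{c+1}=\emptyset$. Define the \emph{rank} of a query by $\rho(q)=\max\{i:e(q)\in C_i\}\le c$. As $F_{u_i}\cap C_i\subseteq C_{i+1}$,
\begin{equation}\label{eq:key}
K(q)=u_i\quad\Longrightarrow\quad\rho(q)\ne i .
\end{equation}

Given $c+1$ candidates for the cut, we can build a query whose truth vector is $u_i$ if the $i$-th candidate is right. Its rank then rules out one candidate. The difficulty is that samples only give upper bounds on the rank, and these may take arbitrarily long to become exact. The true suspects keep changing, so fresh queries could wrongly rule out $z$ infinitely often. To prevent this, we keep examining old queries after their true entries have been enumerated, and we give priority to the smallest rank. A query that once ruled out $z$ wrongly will then protect it in all sufficiently late rounds.

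For $0\le j\le n_t$, the sentences that candidate $j$ presumes false and true are, respectively,
\[
N^t_j=\{\bot,y^t_1,\dots,y^t_j\},\qquad P^t_j=E_t\cup\{y^t_{j+1},\dots,y^t_{n_t}\}.
\]
A query $q$ \emph{fits} $(j,i)$ in round $t$ if $q_a\in N^t_j$ whenever $(u_i)_a=0$, and $q_a\in P^t_j$ whenever $(u_i)_a=1$. For $J=\{j_0<\dots<j_c\}$, it is \emph{$i$-admissible for $J$} if it fits each of $(j_0,0),\dots,(j_i,i)$.

\begin{algorithm}[H]
\caption{Narrowing Down the Cut (round $t$)}\label{alg:elim}
\begin{algorithmic}[1]
\State Let $Q_t=(\{\bot\}\cup E_t\cup\{y^t_1,\dots,y^t_{n_t}\})^m$.
\State Ask each $q\in Q_t$ so often that, with probability at least $1-2^{-t}$, every empirical distribution $\widehat e_t(q)$ is within $1/t$ of $e(q)$ in the maximum norm.
\State Let $\rho_t(q)$ be the largest $i$ such that $C_i$ has a point within $1/t$ of $\widehat e_t(q)$.
\For{each $J=\{j_0<\dots<j_c\}\subseteq\{0,\dots,n_t\}$}
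\State Find the least $i$ such that some $q\in Q_t$ is $i$-admissible for $J$ and has $\rho_t(q)\le i$.
\State Eliminate $j_i$ for this round.
\EndFor
\State \Return the set $\Lambda_t$ of candidates in $\{0,\dots,n_t\}$ that no $J$ eliminated.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:elim}]
Hoeffding's inequality gives a sample size for line 2 that does not depend on the expert. To see that the index in line 5 exists, it suffices to give a $c$-admissible query, since $\rho_t\le c$. Put $q_a=\bot$ if $(u_0)_a=0$, and $q_a=w_1$ if $(u_c)_a=1$. Otherwise put $q_a=y^t_{j_i}$, where $i\ge1$ is least with $(u_i)_a=0$. This sentence lies in $N^t_{j_{i'}}$ for $i'\ge i$ and in $P^t_{j_{i'}}$ for $i'<i$, as required. Every set of $c+1$ candidates loses a member, so $|\Lambda_t|\le c$.

By the Borel--Cantelli lemma, almost surely there is a round $t_0$ from which all estimates in line 2 are accurate and the conditions of Definition~\ref{def:suspects} hold. Then $\rho_t(q)\ge\rho(q)$ for all $t\ge t_0$ and $q\in Q_t$. Moreover, for each fixed $q$, we have $\rho_t(q)=\rho(q)$ for all large $t$ with $q\in Q_t$, because $e(q)$ lies outside the closed set $C_{\rho(q)+1}$.

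Suppose that in some round $t\ge t_0$ a set $J$ eliminates $j_i=z$, using the query $q$. This query fits $(z,i)$. Since $N^t_z\cap K=\emptyset$ and $P^t_z\subseteq K$, we get $K(q)=u_i$. Also $\rho(q)\le\rho_t(q)\le i$, so \eqref{eq:key} gives $\rho(q)\le i-1$. In particular, $i\ge1$.

For $j\le z$ and all large $s$, we have $N^s_j=N^t_j$ and $P^s_j\supseteq P^t_j$. Indeed, the first $z$ suspects never change, and the finitely many other suspects of round $t$ lie in $K$ and are eventually enumerated. Hence, in all large rounds $s$, the query $q$ belongs to $Q_s$, has $\rho_s(q)\le i-1$, and is $(i-1)$-admissible for \emph{every} set $J'$ that begins with $j_0,\dots,j_i$. Each such $J'$ then eliminates one of $j_0,\dots,j_{i-1}$, and not $z$.

So for each initial segment $j_0<\dots<j_i=z$, the sets beginning with it eliminate $z$ in only finitely many rounds. There are at most $2^z$ such segments, which completes the proof.
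\end{proof}

The third step makes the part of the list up to the cut stabilize. This will let the learner play the marking game against one fixed chain.

\begin{lemma}\label{lem:stable}
Suppose that a suspect sequence has cut $z$, and that sets $\Lambda_t\subseteq\{0,\dots,n_t\}$ contain $z$ for all large $t$. Then the learner can produce sets $\Lambda'_t\subseteq\Lambda_t$ such that $\Lambda'_t\cap\{0,\dots,z\}$ is eventually a constant set containing $z$.
\end{lemma}

\begin{proof}
Put $b_t(j)=\min\{t,y^t_{j+1}\}$ for $j<n_t$, and $b_t(n_t)=t$. Keep $j\in\Lambda_t$ if $j\in\Lambda_s$ in every round $s$ with $b_t(j)\le s\le t$. For $j<z$, the number $b_t(j)$ is eventually constant. From then on, $j$ cannot return once it is dropped, so its membership stabilizes. For large $t$, the suspect $y^t_{z+1}$ lies in $K\setminus E_t$ whenever it exists. Hence $b_t(z)\to\infty$, and $z$ is eventually always kept.
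\end{proof}

\begin{proof}[Proof that the probabilities in Theorem~\ref{thm:main} are achievable]
(i) Take the suspects of Lemma~\ref{lem:suspects}(a). We first obtain sets $\Lambda_t\subseteq\{0,\dots,n_t\}$ of size at most $h$ that almost surely contain $z$ for all large $t$.
\begin{itemize}
\item If $h=\infty$, take $\Lambda_t=\{0,\dots,n_t\}$.
\item If $h=c(F)<\infty$, use Lemma~\ref{lem:elim}.
\item If $h=d(\cL)<\infty$, run the $h$ identifiers of Lemma~\ref{lem:layers}. For each current guess $L$, count the models with $G_i\cap\cX_t\not\subseteq L$, and put this count in $\Lambda_t$ if it is at most $n_t$. One identifier converges to $K$, and its count converges to $z$.
\end{itemize}
Apply Lemma~\ref{lem:stable}. At the start, and independently of everything else, draw a policy $\pi$ from an optimal distribution. In round $t$, form the chain $(v^t(j))_{j\in\Lambda'_t}$. Give an output that is acceptable for the last vector of each of its prefixes that belongs to $\pi$. (If $\Lambda'_t$ is empty, give any output.) Almost surely, the prefix ending at $v^t(z)$ is eventually a constant chain $\gamma$, and its last member is the verdict vector. The learner succeeds if $\gamma\in\pi$. Since $\gamma$ is independent of $\pi$, this has probability at least $\val(R,h)$.

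(ii) We may assume $h<\infty$. Choose a uniformly random set of $\min\{k,h\}$ positions in $\{1,\dots,h\}$. If $h=d(\cL)$, output the guesses of the identifiers in these positions. If $h=c(F)$, apply Lemmas~\ref{lem:elim} and~\ref{lem:stable} to the suspects of Lemma~\ref{lem:suspects}(b), and output $i^t_j$ for those $j$ that occupy the chosen positions in the increasing listing of $\Lambda'_t$. In both cases, an index of $K$ eventually occupies a constant position that is independent of the choice.

With several formats, use one with the smallest confusion number.
\end{proof}

\paragraph{No learner does better.}
We now extract a random policy from an arbitrary learner. The idea is to fix finitely much of an instance until the learner has essentially settled for which random outcomes it will be right about the current target. We then pass to a smaller language without disturbing what was fixed. The new instances are limits of old ones, so the learner remains committed to the old target, while it must also be right about the new one.

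View an instance $W$ as a point with countably many coordinates: the sentences $w_t$, the bits $G_i(x)$ indicating $x\in G_i$, and the distributions $e(q)$. With several formats, there is one expert coordinate for each format and query, and everything below applies to each format. Limits and closures are taken coordinatewise, with the Euclidean topology for $e(q)$ and the discrete topology for the other coordinates.

We run the learner on all instances over one probability space. It carries the learner's coins and independent uniform variables $U_1,U_2,\dots$ in $[0,1]$. The $a$-th expert answer is obtained from $U_a$ by inverting the distribution function of the relevant $e(q)$. This coupling has the following property:
\begin{equation}\label{eq:cont}
W_a\to W\quad\Longrightarrow\quad
\Pr[\text{the first $t$ outputs on $W_a$ and on $W$ agree}]\to1\quad\text{for each $t$.}
\end{equation}
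Indeed, almost surely the first $t$ rounds on $W$ use finitely many coordinates and uniforms, and no uniform equals any of the countably many values of the distribution functions in $W$. On this event, the first $t$ rounds on $W_a$ and on $W$ coincide for all large $a$.

Fix a finite $\ell$ with $1\le\ell\le h$. For $1\le j\le\ell$, a \emph{stage-$j$ box with verdict $v$} is specified by languages $K_1\supsetneq\dots\supsetneq K_j$ with $K_j\in\cD_{\ell-j+1}$, and sets $H_i\subseteq\cX\setminus K_j$ with $H_i=\emptyset$ exactly when $v_i=1$. It is the product set with ranges
\[
w_t\in K_j,\qquad
G_i(x)\in\begin{cases}\{0,1\}&x\in K_j,\\ \{1\}&x\in H_i,\\ \{0\}&\text{otherwise,}\end{cases}
\qquad e(q)\in S(K_1(q),\dots,K_j(q)),
\]
except that finitely many coordinates may be \emph{pinned}, each to one value from its range.

The sequence $K_1(q)\ge\dots\ge K_j(q)$ may have consecutive repetitions. These do not change $S$, because a set $S=F_u\cap C$ with $C$ closed satisfies $F_u\cap\cl S=S$. Since $j\le c(F)$, all ranges are therefore nonempty. For a box $B$, let $B^*$ be the set of its points whose sequence $(w_t)$ enumerates all of $K_j$. These points are instances with target $K_j$ and verdict vector $v$, and they are dense in $B$.

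\begin{lemma}[Locking]\label{lem:lock}
Let $B$ be a box, $Y$ a set of outputs, and $\varepsilon>0$. Suppose that on every $W\in B^*$, with probability at least $p$, all but finitely many outputs lie in $Y$. Then there are a box $B'$, obtained from $B$ by pinning finitely many more coordinates, and an event $Z$ with $\Pr[Z]\ge p-\varepsilon$, such that every instance $W\in\cl B'$ satisfies
\[
\Pr[\,Z\text{ holds and infinitely many outputs on $W$ lie outside }Y\,]\le3\varepsilon .
\]
\end{lemma}

The event $Z$ does not depend on $W$, and the target of $W$ may be any language in $\cL$.

\begin{proof}
Let $Z_{s,t}(W)$ be the event that the outputs on $W$ in rounds $s,\dots,t$ lie in $Y$. Put $Z_s(W)=\bigcap_{t\ge s}Z_{s,t}(W)$ and $f_s(W)=\Pr[Z_s(W)]$. By \eqref{eq:cont}, $f_s$ is an infimum of continuous functions. So each set $\{f_s\ge\alpha\}$ is closed among instances.

Temporarily give each coordinate range the discrete topology. The resulting product topology on $B$ is finer than the original one and is completely metrizable. The set $B^*$ is a nonempty $G_\delta$ in it, so the Baire category theorem applies to $B^*$. The closed sets $\{W\in B^*:f_s(W)\ge p-\varepsilon\}$, for $s\in\N$, cover $B^*$. One of them has nonempty interior. That is, there are $s$ and a box $B_1$, obtained by pinning, such that
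\[
\alpha:=\inf_{W\in B_1^*}f_s(W)\ge p-\varepsilon .
\]

Choose $W_0\in B_1^*$ and $t\ge s$ with $\Pr[Z_{s,t}(W_0)]<\alpha+\varepsilon$, and put $Z=Z_{s,t}(W_0)$. Then $\Pr[Z]\ge\alpha$. Choose a finite set of coordinates that, with probability at least $1-\varepsilon$, contains all coordinates used in the first $t$ rounds on $W_0$. Pin them to their values in $W_0$, obtaining $B'\subseteq B_1$.

Return to the original topology, and let $W\in\cl B'$ be an instance. It is a limit of points of $B_1^*$, so $\Pr[Z_s(W)]\ge\alpha$. It agrees with $W_0$ on the pinned coordinates, so the symmetric difference of $Z$ and $Z_{s,t}(W)$ has probability at most $\varepsilon$. In particular, $\Pr[Z_{s,t}(W)]\le\alpha+2\varepsilon$. Since $Z_s(W)\subseteq Z_{s,t}(W)$,
\[
\Pr[Z\setminus Z_s(W)]\le\Pr[Z\setminus Z_{s,t}(W)]+\Pr[Z_{s,t}(W)\setminus Z_s(W)]\le\varepsilon+2\varepsilon.\qedhere
\]
\end{proof}

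\begin{lemma}[Descent]\label{lem:descent}
Let $B$ be a stage-$j$ box with verdict $v$, where $j<\ell$, and let $v'\le v$. Then $\cl B$ contains a stage-$(j+1)$ box with verdict $v'$ and the same $K_1,\dots,K_j$.
\end{lemma}

\begin{proof}
Let $T$ be the finite set of sentences of $K_j$ that occur as a pinned $w_t$, as the argument of a pinned $G_i(x)$, or as an entry of a query $q$ with $e(q)$ pinned. Since $K_j\in\cD_{\ell-j+1}$, there is $K_{j+1}\in\cD_{\ell-j}$ with $T\subseteq K_{j+1}\subsetneq K_j$. Add $K_j\setminus K_{j+1}$ to $H_i$ for each $i$ with $v'_i=0$. The other sets $H_i$ are empty, because $v'\le v$.

Keep all the pins. By the choice of $T$, they lie in the new ranges. In particular, a pinned query has $K_{j+1}(q)=K_j(q)$, so its range is unchanged. The ranges of $w_t$ and $G_i(x)$ can only have shrunk. The new range of $e(q)$ lies in the closure of the old one by the definition of $S$. Hence the new box lies in $\cl B$.
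\end{proof}

\begin{proof}[Proof that the probabilities in Theorem~\ref{thm:main} are optimal]
Suppose that a learner achieves probability $p$, and fix $\varepsilon>0$.

(i) Let $\ell=\min\{h,n+1\}$, so that $\Gamma_\ell=\Gamma_h$. For each $\gamma=(v_1,\dots,v_j)\in\Gamma_h$ we construct a stage-$j$ box $B_\gamma$ with verdict $v_j$ and an event $Z_\gamma$. If $j=1$, start with any $K_1\in\cD_\ell$, with $H_i=\{\bot\}$ at the zeros of $v_1$, and with no pins. If $j>1$, start with the box that Lemma~\ref{lem:descent} gives for $B_{(v_1,\dots,v_{j-1})}$ and $v_j$. In either case, apply Lemma~\ref{lem:lock} with $Y=R_{v_j}$ to obtain $B_\gamma$ and $Z_\gamma$.

Choose $W_\gamma\in B_\gamma^*$ for each $\gamma$. Then $W_\gamma\in\cl B_\beta$ for every prefix $\beta$ of $\gamma$, including $\gamma$ itself. So, outside an event of probability at most $3\varepsilon\ell|\Gamma_h|$, the following holds for all such pairs $\beta,\gamma$: if $Z_\beta$ occurs, then all late outputs on $W_\gamma$ are acceptable for the last vector of $\beta$.

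Outside this exceptional event, $\pi=\{\beta:Z_\beta\text{ occurs}\}$ is a policy, since a sufficiently late output on $W_\gamma$ is the common output required for $\gamma$. On the exceptional event, let $\pi$ be the empty policy. Every chain belongs to $\pi$ with probability at least $p-\varepsilon-3\varepsilon\ell|\Gamma_h|$. Letting $\varepsilon\to0$ gives $\val(R,h)\ge p$.

(ii) Take any finite $\ell\le h$ and boxes without models. Alternate Lemmas~\ref{lem:lock} and~\ref{lem:descent}, where at stage $j$ the set $Y$ consists of the lists that contain an index of $K_j$. Take an instance from the last box. For each $j\le\ell$, with probability at least $p-4\varepsilon$, all late lists on this instance contain an index of $K_j$. The languages $K_j$ are distinct, so at most $k$ of these events occur together. Hence $\ell(p-4\varepsilon)\le k$. As $\varepsilon$ and $\ell$ were arbitrary, $p\le k/h$.
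\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:detect}, \ref{cor:order} and~\ref{cor:errors}}

\begin{proof}[Proof of Corollary~\ref{cor:errors}]
Put $M=\lceil(n+1)/(2b+1)\rceil$. For finite $h$, marking one uniformly random position gives $\val(R,h)\ge1/h$. Alternatively, split the Hamming weights $0,\dots,n$ into $M$ intervals of at most $2b+1$ values, and mark the vectors whose weights lie in a uniformly random interval. This is a policy: extend the chain to a maximal one and output the member whose weight is a middle value of the interval. So $\val(R,h)\ge1/M$.

Conversely, there is a chain of length $\min\{h,M\}$ whose weights are spaced $2b+1$ apart. No output is within distance $b$ of two of its members, so each policy contains at most one of its prefixes. Hence $\val(R,h)\le1/\min\{h,M\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:detect}]
The stated condition on $F$ says that $c(F)=1$, and Angluin's condition says that $d(\cL)=1$. Apply Corollary~\ref{cor:errors} with $n=1$ and $b=0$.
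\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
If $c(F)\le c(F')$, apply Theorem~\ref{thm:main}. If $c(F')<c(F)$, take the cofinite sets and the grading task with $s=c(F')+1$. This task is solvable with $F'$ but not with $F$. The absence of feedback has confusion number $\infty$, so both conditions in the second assertion are equivalent to $c(R)=\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reward}}

For the first part, observe that finitely many rewards above a threshold always leave room for a slightly higher threshold. The sentences removed in a descent can be placed between the two. For the second part, the positive examples reveal approximately how low the reward of a true sentence can be.

\begin{proof}[Proof of Theorem~\ref{thm:reward}]
(i) The learner can ignore $r$, so we only need the optimality argument, with $h=d(\cL)$. Replace the coordinates $e(q)$ by coordinates $r(x)$ with the discrete topology. Then \eqref{eq:cont} still holds. A stage-$j$ box now includes a threshold $\theta\in(0,1)$. For $x\in K_j$, the range of $r(x)$ is $(\theta,1]$. Outside $K_j$, the values $r(x)$ are fixed, with supremum below $\theta$. Every point of the box thus carries a reward for $K_j$. At stage one, take $\theta=\frac12$ and $r=0$ outside $K_1$. The proof of Lemma~\ref{lem:lock} is unchanged.

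In Lemma~\ref{lem:descent}, include in $T$ every $x\in K_j$ with $r(x)$ pinned. Choose a new threshold $\theta'\in(\theta,1)$ below the finitely many pinned rewards of these sentences. Set $r(x)=(\theta+\theta')/2$ on $K_j\setminus K_{j+1}$, and use the range $(\theta',1]$ on $K_{j+1}$. This gives a stage-$(j+1)$ box inside the old one. The optimality proof uses boxes only through these two lemmas, so it applies as written.

(ii) Use the relevant suspect sequence from Lemma~\ref{lem:suspects}. If $y\notin K$, then every $w\in E_t$ beats $y$ with probability at least $\sigma(\eta)$. For large $t$, some $w\in E_t$ has $r(w)\le\inf_Kr+\eta/2$. This $w$ beats each $y\in K$ with probability at most $\sigma(\eta/2)$.

In round $t$, estimate the probability that $w$ beats $y$ for all $w\in E_t$ and all suspects $y$. Use accuracy $(\sigma(\eta)-\sigma(\eta/2))/3$ and total failure probability $2^{-t}$. Call $y$ false if all its estimates exceed $(\sigma(\eta)+\sigma(\eta/2))/2$. By the Borel--Cantelli lemma, almost surely all suspects are classified correctly in all large rounds. The number called false is then the cut $z$, and Lemma~\ref{lem:suspects} gives the verdict vector or the least index of $K$.
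\end{proof}

\section{Conclusion}

We determined the optimal success probability for every countable collection, every feedback format and every question about which of finitely many models hallucinate. Feedback has the same effect as a cap on the list identification number of the collection. Exact labels set the cap at one, grades with a varying pass mark give every finite cap, and rankings impose no cap.

Several questions remain. Our experts keep a fixed answer distribution for each query, and it would be useful to allow this distribution to drift. Theorem~\ref{thm:reward} shows that consistency between queries can matter, and we do not have a classification of general consistency constraints. Finally, formats with equal confusion numbers may need very different numbers of queries, which calls for a quantitative theory.

\appendix
\section{Preliminaries}

\subsection{Language Identification in the Limit}
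A \emph{tell-tale} for $K$ within a collection is a finite set $T\subseteq K$ such that no member $L$ satisfies $T\subseteq L\subsetneq K$. Angluin's condition requires every member to have one. With no computability requirement, a countable collection is identifiable from positive examples exactly when this condition holds \cite{Ang80}.

\subsection{List Identification in the Limit}
By \cite[Theorem 2]{CPT25}, a countable collection is $k$-list identifiable from positive examples exactly when it is a union of $k$ identifiable collections. We need the following form of their decomposition, and include a proof for completeness.

\begin{lemma}[\cite{Ang80,CPT25}]\label{lem:layers}
If $d=d(\cL)$ is finite, there are $d$ deterministic identifiers such that, on every enumeration of every $K\in\cL$, at least one converges to an index of $K$.
\end{lemma}

\begin{proof}
The layers $\cD_j\setminus\cD_{j+1}$, for $1\le j\le d$, partition $\cL$. By definition, each $L$ in layer $j$ has a tell-tale $T_L$ within $\cD_j$. The $j$-th identifier outputs the least index of a language $L$ in layer $j$ with $T_L\subseteq E_t\subseteq L$, or index $1$ if there is none.

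Suppose that $K$ lies in layer $j$. Then $K$ passes this test for all large $t$. Consider one of the finitely many languages $L$ of that layer that precede the first index of $K$. If $K\not\subseteq L$, then eventually $E_t\not\subseteq L$. If $K\subsetneq L$, then $T_L\not\subseteq K$, so $L$ never passes. Hence the $j$-th identifier converges to the least index of $K$.
\end{proof}

\end{document}
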